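# BERRY–ESSEEN AND LINDEBERG–FELLER THEOREMS FOR LINEAR COMBINATIONS OF ORDER STATISTICS IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

> If its weights are positive and satisfy a local variation condition, a linear combination of order statistics obeys the Berry–Esseen inequality in its classical form. For all independent rv's with finite third moments, the error is at most a constant times the Lyapunov ratio of an explicit sum. No relation among the df's is assumed, and the scores may be unbounded. For positive monotone weights the condition is also necessary. The inequality comes from a bound for arbitrary real weights, which has one additional term and also covers trimmed means. Under a further growth condition on the positive weights, we obtain necessary and sufficient conditions for asymptotic normality for uniformly negligible arrays, with no moment assumptions.

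*AMS subject classifications.* Primary 62G30, 60F05; Secondary 62E17.

*Key words and phrases.* Non-i.i.d. order statistics, unbounded scores, Lyapunov ratio, Stein's method.

## 1. Notation and results

Let $X_1,\dots,X_n$ be independent rv's with arbitrary df's $F_1,\dots,F_n$ and ordered values $X_{(1)}\le\dots\le X_{(n)}$. For real weights $c_k$ and a function $h$ with $|h(x)-h(y)|\le|x-y|$, put
$$T=\sum_{k=1}^n c_kh(X_{(k)}),\qquad \sigma^2=\operatorname{Var}T,\qquad \Delta=\sup_x|P(T-ET\le\sigma x)-\Phi(x)|.\tag{1.1}$$
Every $h$ of locally bounded variation is covered after a change of variable, since it is a 1-Lipschitz function of its own variation function. A nondecreasing $h$ reduces in this way to $h(x)=x$. In Sections 1 and 2 we assume $E|X_i|^3<\infty$ and $\sigma>0$.

Let $N(u)=\#\{i:X_i\le u\}$, and define
$$\mu=\sum_iF_i,\qquad K_i(u,v)=F_i(u\wedge v)-F_i(u)F_i(v),\qquad K=\sum_iK_i,\qquad s(u)=[1+K(u,u)]^{1/2}.$$
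Thus $N$ has mean $\mu$ and covariance $K\ge0$. For the reduced variables of Shorack (1973), $\mu(u)=nu$ on $[0,1]$ and $K/n$ is the covariance of the reduced empirical process. We measure fluctuations on the scale $s(u)$, which can be far smaller than $n^{1/2}$.

Fix $p\ge2$. With $d_k=|c_{k+1}-c_k|$ for $1\le k<n$ and $\omega_k(u)=[1+|k-\mu(u)|/s(u)]^{-p}$, let
$$\rho(u)=\frac1{s(u)}\sum_kd_k\omega_k(u),\qquad a(u)=\max_k|c_k|\omega_k(u)+s(u)\rho(u).\tag{1.2}$$
Here $a(u)$ measures the size of the weights that an observation at $u$ is likely to receive, and $\rho(u)$ their rate of change. Put $g(x)=\int_0^xa$, $\xi_i=g(X_i)-Eg(X_i)$ and
$$b(u)=\int K(u,v)a(v)\,dv,\qquad \Lambda=\sum_iE|\xi_i|^3,\qquad \kappa=\int b(u)^2\rho(u)\,du.\tag{1.3}$$

The first theorem places no restriction on the weights. The second tells when the curvature term $\kappa$ can be dropped, leaving only a Lyapunov ratio.

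**THEOREM 1.** *There is a constant $C_p$, depending only on $p$, such that for all $n$, all real weights and all df's as above,*
$$\Delta\le C_p(\Lambda+\kappa)/\sigma^3.$$

Let $m_k=k\wedge(n+1-k)$ and
$$V_k(c)=m_k^{1/2}\sum_{l:\,|l-k|\le m_k^{1/2}}|c_{l+1}-c_l|.$$
Call positive weights $w_1,\dots,w_n$ *$A$-regular* if
$$V_k(w)\le Aw_k\qquad\text{for }1\le k\le n.\tag{1.4}$$
For positive weights define $r(u)=1\vee\lceil\mu(u)\rceil$ and
$$G(x)=\int_0^xw_{r(u)}\,du,\qquad B^2=\sum_i\operatorname{Var}G(X_i),\qquad \Gamma=\sum_iE|G(X_i)-EG(X_i)|^3.\tag{1.5}$$

**THEOREM 2.** (i) *Let $w$ be $A$-regular, and let $|c_k|\le w_k$ and $V_k(c)\le Aw_k$ for all $k$. Then $\Delta\le C_A\Gamma/\sigma^3$, where $C_A$ depends only on $A$.*

(ii) *If $w$ is $A$-regular and $T=\sum w_kX_{(k)}$, then*
$$\Delta\le C_A\,\Gamma/B^3.\tag{1.6}$$

(iii) *Conversely, let $w_{n1},\dots,w_{nn}$, $n\ge1$, be positive and monotone in each row. Suppose that $\sum_kw_{nk}X_{(k)}$ satisfies (1.6), with a single constant, for all $n$ and all df's as above. Then there is an $A$ for which every row is $A$-regular.*

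The weights $w_k=J(k/(n+1))$ are regular, uniformly in $n$, whenever $J$ is positive and continuously differentiable and $t(1-t)|J'(t)|/J(t)$ is bounded. This includes $J(t)=t^{b_1}(1-t)^{b_2}$ for all real $b_1,b_2$. Part (i) admits signed scores, such as $\Phi^{-1}$ and those of Gini's mean difference. For $w\equiv1$, (1.6) is the Berry–Esseen inequality, so its order cannot be improved.

The next result allows the weights to jump.

**COROLLARY 1.** *Suppose that $\mu(u)=nu$ on $[0,1]$ and $\max|c_k|+\sum d_k\le1$. Then $\Delta\le Cn/\sigma^3$ with an absolute constant $C$.*

If $c_k=0$ for $k/n\notin[t_1,t_2]$, holding $h$ constant outside $[t_1-\delta,t_2+\delta]$ changes $T$ with probability at most $2e^{-2n\delta^2}$, by Hoeffding's inequality. Standardize by the moments of the modified statistic. Trimmed means then have error $O(n^{-1/2})$, provided that the df's are continuous, their average has a density bounded below on the corresponding range, and $\sigma^2/n$ is bounded below.

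**REMARK 1.** Shorack (1973) proved asymptotic normality in the non-i.i.d. case for bounded scores, and raised the matter of unbounded ones. Stigler (1974) treated smooth bounded scores by projection. Ruymgaart and van Zuijlen (1977) gave sufficient conditions for unbounded scores. These are limit theorems with $n^{1/2}$ norming.

In the i.i.d. case, rates were obtained by Bjerve (1977), Helmers (1977) and van Zwet (1984). See also Helmers and Hušková (1986) for logarithmically growing scores, and Gribkova and Helmers (2011) for slightly trimmed sums. The general inequalities of Friedrich (1989) and Chen and Shao (2007) allow unequal df's. Besides a Lyapunov ratio, they contain terms measuring the nonlinear part of the statistic. We know of no earlier bound of the form (1.6) for nonconstant weights.

The absence of such terms matters. Let $w_k=k$ and let $X_1,X_2$ be uniform on $\{0,n^{1/3}\}$. For $k\ge3$ let $X_k$ be uniform on two points $2/k$ apart, lying to the right of all preceding variables. Then (1.6) gives $\Delta=O(n^{-1/2})$. Yet $T$ contains the term $|X_1-X_2|/2$, so the $L^2$ distance of $T/\sigma$ from the additive statistics is of order $n^{-1/6}$.

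**REMARK 2.** The proof uses Stein's method with the induction of Bolthausen (1984), and a resampling formula for covariances of the kind used by Chatterjee (2008). We apply that formula twice, as Nourdin and Peccati (2015) do with its Gaussian counterpart. The main new step is Lemma 2, which lets the induction pass to exponentially tilted arrays.

## 2. Proofs

Until Theorem 1 is proved, $C$ denotes constants depending only on $p$. Write $L=(\Lambda+\kappa)/\sigma^3$. A tilde marks an independent copy of a rv. For fixed weights, $a$ is bounded and bounded away from zero. Also $\int ab=\sum E\xi_i^2$, $b\le s(\sum E\xi_i^2)^{1/2}$ and $s\rho\le a$. Hence $L<\infty$.

We begin with covariance formulas. For $x\in\mathbb R^n$, form $x^t$ by keeping each $x_l$ with probability $t$ and otherwise redrawing it from $F_l$, independently over $l$. For square integrable functions,
$$\operatorname{Cov}[\phi(X),\psi(X)]=\int_0^1\sum_iE\operatorname{Cov}_i[\phi(X),\psi(X^t)]\,dt.\tag{2.1}$$
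In $\operatorname{Cov}_i$, the $i$th argument of both functions is replaced by one rv with df $F_i$, and the covariance is taken over that rv alone. To verify (2.1), give each coordinate its own retention probability. Then $E\phi(X)\psi(X^t)$ is affine in each of them, and we differentiate along the diagonal.

For Lipschitz functions of one variable we have Hoeffding's identities
$$\operatorname{Cov}[\phi(X_i),\psi(X_i)]=\iint K_i(u,v)\phi'(u)\psi'(v)\,du\,dv,\qquad \operatorname{Cov}[\phi(X_i),1\{X_i\le v\}]=-\int K_i(u,v)\phi'(u)\,du.\tag{2.2}$$

Let $N^i(u;x)$ count the $x_l\le u$ with $l\ne i$, and let $N^{ij}(u;x)$ omit $j$ as well. As a function of $x_i$, $T$ is Lipschitz, and its derivative at almost every $u$ is
$$\gamma_i(u;x)=h'(u)\,c_{1+N^i(u;x)}.$$
Therefore
$$\sigma^2=\sum_i\int_0^1\!\!\iint K_i(u,v)M_i\,du\,dv\,dt,\qquad M_i=E[\gamma_i(u;X)\gamma_i(v;X^t)].\tag{2.3}$$

Let $N^*$ stand for $N^i$ or $N^{ij}$, according to the indices under discussion, and put
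$$Z_u(x)=2\cosh\{[N^*(u;x)-\mu(u)]/s(u)\}.$$
If $k$ is $N^*+1$ or $N^*+2$, then $1/\omega_k(u)\le CZ_u^{1/3}$. Thus
$$|\gamma_i(u;x)|\le Ca(u)Z_u(x)^{1/3}.\tag{2.4}$$
Moreover, $\gamma_i(u;x)$ depends on $x_j$ only through $1\{x_j\le u\}$, and its two values differ by at most
$$CZ_u(x)^{1/3}\sum_kd_k\omega_k(u)\,1\{N^{ij}(u;x)=k-1\}.\tag{2.5}$$

A sum $S$ of independent indicators with variance $v$ satisfies $Ee^{\theta(S-ES)}\le e^{\theta^2v}$ for $|\theta|\le1$. In particular $EZ_u(X)\le C$. Also $|Ee^{itS}|\le e^{-v(1-\cos t)}$, so that $P(S=k)\le C(1+v)^{-1/2}$.

We need a weighted form of the last bound. Let the $l$th indicator be a function of $Y_l$, where the $Y_l$ are independent. Let $Z=\prod z_l(Y_l)$, with $0<\sup z_l\le e\inf z_l$. Then
$$E[Z\,1\{S=k\}]\le C(1+v)^{-1/2}EZ.\tag{2.6}$$
Indeed, under the density $Z/EZ$ the indicators remain independent, and each variance is at least $e^{-2}$ times its former value.

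In the next two lemmas, primes refer to other df's $F_1',\dots,F_n'$ with finite third moments, and $D=\sum_i|F_i'-F_i|$.

**LEMMA 1.** *If $D\le4s$, then $a/C\le a'\le Ca$ and $\rho/C\le\rho'\le C\rho$. Moreover $|E'T-ET|\le C\int Da$ and*
$$|\sigma'^2-\sigma^2|\le C\sum_i\iint|K_i'-K_i|(u,v)\,a(u)a(v)\,du\,dv+C\int D\rho b.\tag{2.7}$$

**PROOF.** Both $|\mu'-\mu|$ and $|s'^2-s^2|$ are at most $4s$. Since $s,s'\ge1$, we get $s/8\le s'\le3s$. So $\omega_k'/\omega_k$ is bounded above and below, which proves the first claim.

Now replace the $F_j$ by the $F_j'$ one at a time, keeping the original $\mu$ and $s$ in the definition of $Z_u$. At every stage $EZ_u\le C$ and $1+\operatorname{Var}N^{ij}(u)\ge s(u)^2/C$. The $j$th replacement changes the mean of $T$ by $\int(F_j-F_j')E\gamma_j$. Hence (2.4) gives the bound for the mean. It also gives $|M_i'|\le Ca(u)a(v)$.

To follow $M_i$ through the $j$th replacement, $j\ne i$, couple the old and new $j$th coordinates by the quantile transformation. The indicator $1\{X_j\le u\}$ changes with probability $|F_j'-F_j|(u)$, independently of the other coordinates. We have
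$$[Z_u(X)Z_v(X^t)]^{1/3}\le Z_u(X)+Z_v(X^t).$$
So (2.4)–(2.6), with $Y_l=(X_l,X_l^t)$, bound the mean effect of such a change by $C\rho(u)a(v)$. The indicator $1\{X_j^t\le v\}$ is treated symmetrically. Summing over $j$ gives
$$|M_i'-M_i|\le C[D(u)\rho(u)a(v)+D(v)\rho(v)a(u)].$$
Insert $K_i'M_i'-K_iM_i=(K_i'-K_i)M_i'+K_i(M_i'-M_i)$ in (2.3). $\square$

By a *tilt at $z$* we mean a positive multiple of $\exp(\sum_l\theta_l1\{x_l\le z\})$, where all $|\theta_l|\le1/s(z)$.

**LEMMA 2.** *Let $\sigma=1$, and let each $X_i$ lie in a compact interval $I_i$ with $\int_{I_i}a\le C_1$. Form new df's by fixing one or two coordinates at points of their intervals and reweighting the others by a tilt at some $z$. There are $\varepsilon_0>0$ and $C$, depending only on $p$ and $C_1$, such that $L\le\varepsilon_0$ implies $\sigma'\ge1/2$ and $L'\le CL$.*

**PROOF.** A tilted coordinate has density
$$q_l(x)=1+\vartheta_l[1\{x\le z\}-F_l(z)],\qquad|\vartheta_l|\le2/s(z),$$
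with respect to $F_l$. Thus $F_l'-F_l=\vartheta_lK_l(\cdot,z)$. Put $\psi(u)=K(u,z)/s(z)$, so that $0\le\psi\le s$. Then $D$ is at most $2\psi$ plus the indicators of at most two of the $I_i$. Hence Lemma 1 applies.

Since $q_l\le3$, we have $K_l'\le9K_l$, and so $\kappa'\le C\kappa$. Also $\Lambda'\le C\Lambda$, because
$$E|\xi_l|^3\le E|g(X_l)-g(\tilde X_l)|^3\le8E|\xi_l|^3.\tag{2.8}$$
It remains to show that the right side of (2.7) is small.

A fixed coordinate contributes $E\xi_i^2\le\Lambda^{2/3}$ to the first sum. For a tilted one, use $K_l(u,v)=P(X_l\le u,\ \tilde X_l>v)$ for $u\le v$. Its contribution is at most
$$E(\xi_l-\tilde\xi_l)^2|q_l(X_l)q_l(\tilde X_l)-1|\le C\|\xi_l\|_3^2\,\|q_l(X_l)-1\|_3.$$
Since $\sum E|q_l(X_l)-1|^3\le8K(z,z)/s(z)^3\le8$, Hölder's inequality bounds the whole sum by $C\Lambda^{2/3}$.

For the second term of (2.7), note first that $\rho\le a$ gives $\int_{I_i}\rho b\le(C_1\kappa)^{1/2}$. Next let
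$$P_0=\int\psi\rho b,\qquad Q_0=\int\psi^2\rho,\qquad Y=\int\psi\rho\,(N-\mu).$$
Since $\psi\rho\le a$ and $K\ge0$, we have $\operatorname{Var}Y\le P_0\le\int ab<\infty$. Therefore
$$Q_0=\operatorname{Cov}[Y,N(z)]/s(z)\le P_0^{1/2},\qquad P_0\le(Q_0\kappa)^{1/2}\le P_0^{1/4}\kappa^{1/2}.$$
Thus $P_0\le\kappa^{2/3}$. Altogether $|\sigma'^2-1|\le CL^{1/2}$ when $L\le1$. $\square$

**PROOF OF THEOREM 1.** Let $H_\ell$ be the supremum of $\Delta/L$ over all $n$, $c$, $h$ and all systems having at most $\ell$ nondegenerate df's. Put $H_0=0$. It suffices to show that
$$H_\ell\le C+\tfrac12H_{\ell-1}.\tag{2.9}$$
Write $H=H_{\ell-1}$, which is finite by induction. Scale the weights so that $\sigma=1$. Since $\Delta\le1$, we may assume that $L$ is below a small constant depending only on $p$.

*Step 1. Reduction to bounded variables.* Let $I_i=\{x:|g(x)-Eg(X_i)|\le1\}$, and move $X_i$ to the nearest point of $I_i$. This changes the sample with probability at most $\Lambda$. We have $D\le\Lambda\le1$ and $\int Da\le\Lambda$, so that $\int D\rho b\le(\kappa\Lambda)^{1/2}\le L$.

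Almost everywhere, $K_i'$ equals $K_i$ on $I_i\times I_i$ and vanishes elsewhere. By (2.2), the $i$th double integral in (2.7) is at most $2E|\xi_i|(|\xi_i|-1)^+\le2E|\xi_i|^3$. So Lemma 1 shows that the mean and variance change by at most $CL$. With (2.8), it follows that
$$\Delta\le\Delta'+CL,\qquad L'\le CL,\qquad \int_{I_i}a'\le C\sigma'.$$
Consequently it is enough to prove, under the hypotheses of Lemma 2, that
$$\Delta\le C(\varepsilon+L+HL^2/\varepsilon)\qquad\text{for every }\varepsilon>0.\tag{2.10}$$
The original system then satisfies (2.10) with some larger constant $C_2$, and the choice $\varepsilon=2C_2L$ gives (2.9).

*Step 2. Smoothing.* The bounded solution of $f_x'(y)-yf_x(y)=1\{y\le x\}-\Phi(x)$ satisfies $|f_x|\le1$. Also $yf_x(y)$ is increasing and bounded in absolute value by 1; see Lemma 2.3 of Chen, Goldstein and Shao (2011). So the variation measure $\nu$ of $f_x'$ has mass at most 3.

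Let $W=T-ET$. Let $U$ be uniform on $[0,1]$ and independent of $W$, and put $f(y)=Ef_x(y+\varepsilon U)$. Applying the equation at $W+\varepsilon U$ gives
$$\Delta\le2\varepsilon+\sup_x|E[Wf(W)-f'(W)]|.\tag{2.11}$$
Here $f'$ is bounded and Lipschitz, and $|f''(y)|\le\chi(y):=\varepsilon^{-1}\nu([y,y+\varepsilon])$ except at two points.

Let $W_i^u$ be $W$ with $X_i$ replaced by $u\in I_i$. Let $W_{ij}^{uy}$ have, in addition, $X_j$ replaced by $y\in I_j$. Suppose that $F_i$ is nondegenerate and that $Z$ is a tilt involving only the remaining coordinates. The system of Lemma 2 then has at most $\ell-1$ nondegenerate df's. Under it, any closed interval of length $\varepsilon$ contains $T$ with probability at most $\varepsilon/\sigma'+2HL'\le C(\varepsilon+HL)$. Integrating with respect to $\nu$, we obtain
$$E[\chi(W_{ij}^{uy})Z]\le CR\,EZ,\qquad R=1+HL/\varepsilon.\tag{2.12}$$
The same holds for $W_i^u$.

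*Step 3. The Lyapunov term.* For fixed $i,u,v,t$, let $\Theta(x)=\gamma_i(u;x)E\gamma_i(v;x^t)$, so that $E\Theta(X)=M_i$. By (2.1)–(2.3),
$$E[Wf(W)-f'(W)]=\sum_i\int_0^1\!\!\iint K_i(u,v)\Big\{M_iE[f'(W_i^u)-f'(W)]+\operatorname{Cov}[f'(W_i^u),\Theta(X)]\Big\}\,du\,dv\,dt.\tag{2.13}$$
Only nondegenerate $F_i$ and points $u,v\in I_i$ contribute.

By (2.4) and (2.12), $E[\chi(W_i^y)|\gamma_i(y;X)|]\le CRa(y)$ for $y\in I_i$. Integrating between $X_i$ and $u$ gives
$$|E[f'(W_i^u)-f'(W)]|\le CR\,[\,|g(u)-Eg(X_i)|+E|\xi_i|\,].$$
Since $|M_i|\le Ca(u)a(v)$, (2.2) bounds the first part of (2.13) by
$$CR\sum_i\{\operatorname{Cov}[\tfrac12\xi_i|\xi_i|,\xi_i]+E|\xi_i|E\xi_i^2\}\le CR\Lambda.$$

*Step 4. The curvature term.* Apply (2.1) to the covariance in (2.13), with retention probability $\tau$. Put $X'=X^\tau$ and $X''=(X')^t$, and fix $j\ne i$.

As a function of $x_j$, $\Theta$ is a product of two step functions. It therefore has the form $J_0+J_11\{x_j\le u\}+J_21\{x_j\le v\}$, with coefficients free of $x_i$ and $x_j$. Here $J_1$ is the jump of the first factor times a value of the second, and $J_2$ is the reverse. By (2.2), the $j$th term of (2.1) is bounded in absolute value by
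$$\int E\Big[\chi(W_{ij}^{uy})\,|\gamma_j|\,\{K_j(y,u)|J_1(X')|+K_j(y,v)|J_2(X')|\}\Big]dy,\tag{2.14}$$
where $\gamma_j$ is $\gamma_j(y;X)$ with $X_i$ replaced by $u$. Only $y\in I_j$ contributes.

By (2.4) and (2.5), $E[\chi(W_{ij}^{uy})|\gamma_jJ_1(X')|]$ is at most
$$Ca(y)a(v)\sum_kd_k\omega_k(u)\,E\Big[\chi(W_{ij}^{uy})\,1\{N^{ij}(u;X')=k-1\}\,\{Z_y(X)Z_u(X')Z_v(X'')\}^{1/3}\Big].$$
Bound the last factor by $Z_y(X)+Z_u(X')+Z_v(X'')$. This is a sum of six exponentials; let $Z$ be one of them.

Given $X$, the pairs $(X_l',X_l'')$ are independent. By concavity of $x(1-x)$,
$$1+\operatorname{Var}[N^{ij}(u;X')\mid X]\ge(1-\tau)s(u)^2/2.$$
So (2.6), applied conditionally, yields
$$E[Z\,1\{N^{ij}(u;X')=k-1\}\mid X]\le C(1-\tau)^{-1/2}s(u)^{-1}E[Z\mid X].$$
Up to a constant, $E[Z\mid X]$ is a product over $l\ne i,j$ of factors
$$\pi e^{\theta1\{X_l\le z\}}+(1-\pi)Ee^{\theta1\{X_l\le z\}}.$$
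Here $z$ is $y$, $u$ or $v$, the corresponding $\pi$ is $1$, $\tau$ or $\tau t$, and $\theta=\pm1/s(z)$. Hence $E[Z\mid X]$ is a tilt at $z$, with mean $EZ\le C$. Now (2.12) gives
$$E[\chi(W_{ij}^{uy})|\gamma_jJ_1(X')|]\le CR(1-\tau)^{-1/2}a(y)a(v)\rho(u).$$

For $J_2$ the same argument applies to $N^{ij}(v;X'')$, because $1-\tau t\ge1-\tau$. It gives the same bound with $u$ and $v$ interchanged. Insert these bounds in (2.14), sum over $j$ and integrate over $\tau$. The result is
$$|\operatorname{Cov}[f'(W_i^u),\Theta(X)]|\le CR\,[b(u)\rho(u)a(v)+b(v)\rho(v)a(u)].$$
So the second part of (2.13) is at most $CR\kappa$. Together with (2.11) and Step 3, this proves (2.10). $\square$

From now on $C$ depends only on $A$, unless stated otherwise. Write $w(u)=w_{r(u)}$ and $m(u)=m_{r(u)}$. Note that
$$\mu(u)\le r(u),\qquad n-\mu(u)\le n+1-r(u),\qquad s(u)^2\le2m(u).\tag{2.15}$$

**LEMMA 3.** *Assume the hypotheses of Theorem 2(i) on the weights. Put $q=16A+3$ and $y=1+|l-k|m_k^{-1/2}$. Then*
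$$\frac{w_l}{w_k}\vee\frac{w_k}{w_l}\le Cy^q,\qquad \sum_{k\wedge l\le j\le k\vee l}d_j\le Cw_km_k^{-1/2}y^q.$$

**PROOF.** Walk from $k$ to $l$, taking a step of length $\lfloor m_j^{1/2}\rfloor$ from position $j$ and shortening the last step if necessary. A step from $j$ multiplies $w$ by at most $1+Am_j^{-1/2}$. For a full step, $m_j^{-1/2}$ is at most four times the sum of $1/m_t$ over the indices passed. The same applies to the walk from $l$ to $k$. Hence
$$|\log(w_l/w_k)|\le A+4A\Sigma,\qquad \Sigma=\sum_{k\wedge l\le t\le k\vee l}1/m_t.$$

If $|l-k|\le m_k/2$, then $\Sigma\le3$. Otherwise $m_k\le4y^2$ and $1+|l-k|\le2y^2$. Since $m_t$ takes each value at most twice, we then have $\Sigma\le4+4\log y$. Thus both ratios are at most $Cy^{16A}$.

In either case $m_t\ge m_k/(4y^2)$ along the walk. So there are at most $1+4y^2$ steps. The $d$'s covered by a step from $j$ sum to at most $Aw_jm_j^{-1/2}\le Cw_km_k^{-1/2}y^{16A+1}$. $\square$

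**PROOF OF THEOREM 2.** (i) Take $p=q+1$, and apply Lemma 3 with $k=r(u)$. By (2.15), $\omega_l(u)\le Cy^{-p}$. Summing over dyadic ranges of $y$ gives $s\rho\le Cwm^{-1/2}$. Hence
$$a\le Cw,\qquad\rho\le Cw/s^2,$$
and (2.8) gives $\Lambda\le C\Gamma$.

Let $\mathcal I_i=[X_i\wedge\tilde X_i,\ X_i\vee\tilde X_i)$ and $\delta_i=\int_{\mathcal I_i}w(u)\,du$. Then $P(u,v\in\mathcal I_i)=2K_i(u,v)$. By the Cauchy–Schwarz inequality,
$$b(u)^2\le C\Big[\sum_iE\delta_i1\{u\in\mathcal I_i\}\Big]^2\le Cs(u)^2\sum_iE\delta_i^21\{u\in\mathcal I_i\}.$$
Therefore $\kappa\le C\sum E\delta_i^3\le C\Gamma$. Apply Theorem 1.

(ii) Lemma 3 and (2.15) give $\gamma_i(u;x)\ge w(u)Z_u(x)^{-1/3}/C$. By Jensen's inequality, $M_i\ge w(u)w(v)/C$. So (2.3) gives $\sigma^2\ge B^2/C$, and (i) applies.

(iii) Let $H$ be the assumed constant. In this part all constants depend only on $H$, and we drop the row index.

*Case 1. $m_k$ exceeds a large constant $m_0$.* Let the $X_i$ be i.i.d., equal to 0 with probability $k/n$ and to 1 otherwise. The number $S$ of zeros has mean $k$ and variance $v^2\in[m_k/4,m_k]$, and $\Gamma/B^3\le1/v$. With $\Psi(l)=w_1+\dots+w_l$, we have $T=\Psi(n)-\Psi(S)$.

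Since $\Psi$ is strictly increasing, we may approximate $P(S\le l)$ both by (1.6) and by the classical Berry–Esseen theorem. This gives
$$\Big|\Phi\Big(\frac{\Psi(l)-E\Psi(S)}{\sigma}\Big)-\Phi\Big(\frac{l-k}{v}\Big)\Big|\le\frac{H+1}{v}.$$
For $|l-k|\le6v$ and $m_0$ large, the two arguments therefore differ by at most $C/v$. With $\lambda=\sigma/v$, it follows that
$$|\Psi(l)-\Psi(l')-\lambda(l-l')|\le C\lambda$$
for $l,l'$ in this range.

Let $j=\lfloor m_k^{1/2}\rfloor+1\le3v$. The averages of $w$ over $(k-2j,k-j]$ and over $(k+j,k+2j]$ both lie within $C\lambda/j$ of $\lambda$. By monotonicity, so do all the weights between these two blocks. Hence $V_k(w)\le C\lambda$, and $w_k\ge\lambda/2$ if $m_0$ is large.

*Case 2. $m_k\le m_0$.* It suffices to bound all ratios $w_{k+1}/w_k$ above and below. Choose $n_0\ge3$ with $Hn_0(n_0-2)^{-3/2}\le1/8$. The finitely many rows with $n<n_0$ are regular for some $A$, so let $n\ge n_0$.

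Let $X_k,X_{k+1}$ be i.i.d. on two points $1/(w_k\wedge w_{k+1})$ apart. Give the lower point probability $1/4$ if $w_k\le w_{k+1}$, and $3/4$ otherwise. Then $w(u)=w_k\wedge w_{k+1}$ between the two points. Place the other variables in disjoint intervals so that $X_l$ always has rank $l$. Let $n_0-2$ of them be uniform on two points $2/w_l$ apart, and let the rest be constant.

Then $\Gamma\le n_0$ and $B^2\ge n_0-2$, so $\Delta\le1/8$. The law of $(T-ET)/\sigma$ depends only on $n_0$ and $w_{k+1}/w_k$. As this ratio tends to 0 or $\infty$, that law tends to a two-point law, and so $\liminf\Delta\ge1/4$. The ratio is therefore bounded above and below. $\square$

**PROOF OF COROLLARY 1.** Take $p=2$. Then $a\le1$ and $\Lambda\le n$. Also $b\le n$, and $b$ vanishes outside $[0,1]$. So it suffices to show that $\int_0^1s^{-1}\omega_k\le C/n$ for each $k$.

Put $s_0=s(k/n)$ and $x=|k-nu|$, so that $|s(u)^2-s_0^2|\le x$. For $x\le s_0^2/2$ the integrand is at most $Cs_0^{-1}(1+x/s_0)^{-2}$. For larger $x$ we have $x>1/2$ and $s^2\le3x$, so the integrand is at most $Cx^{-3/2}$. Both bounds have $dx$-integral at most $C$ over their ranges. $\square$

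## 3. Necessary and sufficient conditions for asymptotic normality in the non-i.i.d. case

Consider row independent rv's $X_{n1},\dots,X_{nn}$, with no moment assumptions, and let $T_n=\sum_kw_{nk}X_{n(k)}$. Suppose that every row of weights is $A$-regular. Suppose also that for some $\eta\in(1/2,1]$ and every block $I$ of consecutive indices,
$$\sum_{l\in I}w_{nl}\ge A^{-1}|I|^{\eta}\max_{l\in I}w_{nl}.\tag{3.1}$$

For $J(t)=t^{b_1}(1-t)^{b_2}$ with $b_1,b_2>-1/2$, (3.1) holds with $\eta=1+\min(b_1,b_2,0)$ and $A$ large. Indeed, a fixed fraction of the weights in any block are at least a constant times $|I|^{\eta-1}\max_Iw$.

Define $G_n$ by (1.5), let $z_{ni}$ be a median of $X_{ni}$, and let $\beta_n>0$ be any norming constants. Put
$$Y_{ni}=[G_n(X_{ni})-G_n(z_{ni})]/\beta_n.$$

**THEOREM 3.** *Let the weights be as above, and suppose that $\max_iP(|Y_{ni}|>\varepsilon)\to0$ for each $\varepsilon>0$. Then $(T_n-\alpha_n)/\beta_n\to_dN(0,1)$ for some constants $\alpha_n$ if and only if*
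$$\sum_iP(|Y_{ni}|>\varepsilon)\to0\qquad\text{for each }\varepsilon>0\tag{3.2}$$
*and*
$$\sum_i\operatorname{Var}[Y_{ni}1\{|Y_{ni}|\le1\}]\to1.\tag{3.3}$$
*Sufficiency does not require (3.1).*

Conditions (3.2) and (3.3) form the classical normal convergence criterion for $\sum_iY_{ni}$. We drop the row index in what follows.

**LEMMA 4.** *In the setting of Theorem 2(ii), let $\bar r$ be a measurable function into $\{1,\dots,n\}$ with $|\bar r-r|\le1$, and let $\bar G(x)=\int_0^xw_{\bar r(u)}\,du$. Then*
$$\operatorname{Var}\Big[T-\sum_i\bar G(X_i)\Big]\le C\Gamma^{2/3}.$$

**PROOF.** By Lemma 3,
$$|\gamma_i(u;x)-w_{\bar r(u)}|\le Cw(u)m(u)^{-1/2}Z_u(x)^{1/3}.$$
Let $\underline m_i$ be the minimum of $m(u)$ over $\mathcal I_i$, taken as $\infty$ if $\mathcal I_i$ is empty. By (2.1), (2.2) and Hölder's inequality, the variance is at most
$$C\sum_iE\Big(\int_{\mathcal I_i}wm^{-1/2}\Big)^2\le C\sum_iE[\delta_i^2/\underline m_i]\le C\Gamma^{2/3}\Big(\sum_iE\underline m_i^{-3}\Big)^{1/3}.$$
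If $\underline m_i\le j$, then by (2.15) $\mathcal I_i$ meets one of the half-lines $\{\mu\le j\}$ and $\{n-\mu\le j\}$. The expected number of intervals meeting a given one of these is at most $2j$. Hence $\sum_iE\underline m_i^{-3}\le\sum_j4j^{-2}$. $\square$

**PROOF OF THEOREM 3.** Scale the weights so that $\beta_n=1$.

First assume (3.2). Choose $\varepsilon_n\to0$ with $\sum_iP(|Y_i|>\varepsilon_n)\to0$. Move $X_i$ to the nearest point of $\{x:|G(x)-G(z_i)|\le\varepsilon_n\}$, and call the result $X_i'$. Put $Y_i'=G(X_i')-G(z_i)$ and $v_n^2=\sum\operatorname{Var}Y_i'$. Then $P(T'\ne T)\to0$, and $v_n^2$ differs by $o(1)$ from the sum in (3.3).

For large $n$ we have $|\mu'-\mu|\le1$, and so $|r'-r|\le1$. Neighboring weights are comparable, so $\Gamma'\le C\varepsilon_nv_n^2$. Lemma 4, applied to the new variables with $\bar r=r$, gives
$$T-ET'=\sum_i(Y_i'-EY_i')+o_p(1+v_n).$$
Consider a subsequence on which $v_n\to v\in[0,\infty]$. If $v=0$, then $T-ET'\to_p0$. Otherwise $(T-ET')/v_n\to_dN(0,1)$ by Lindeberg's theorem. By convergence of types, the stated convergence is therefore equivalent to (3.3) when (3.2) holds.

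It remains to derive (3.2) from $T-\alpha_n\to_dN(0,1)$. We adapt the familiar observation that a Poisson component produces tails heavier than normal. Suppose that $\sum_iP(Y_i>\varepsilon)\ge2\lambda>0$ along a subsequence. Choose $0\le\lambda_i\le P(Y_i>\varepsilon)/2$ with $\sum\lambda_i=\lambda$. Then $\max\lambda_i\to0$.

Given $X$, move the coordinates independently as follows, leaving alone those with $\lambda_i=0$.

- If $X_i\le z_i$, then with probability $\lambda_i/P(X_i\le z_i)$ redraw it from its law given $Y_i>\varepsilon$.
- If $Y_i>\varepsilon$, then with probability $\lambda_i/P(Y_i>\varepsilon)$ redraw it from its law given $X_i\le z_i$.

Equal masses are exchanged, so the resulting vector $X^*$ has the law of $X$. Let $\pi_i$ be the conditional probability that coordinate $i$ moves. Then $E\sum\pi_i=2\lambda$, and $\pi_i\le1/2$ for large $n$.

Define $z_i^+$ by $G(z_i^+)-G(z_i)=\varepsilon$, and let
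$$Q_i=\int_{z_i}^{z_i^+}w_{1\vee N(u)}\,du.$$
By Jensen's inequality, Lemma 3 and (2.15),
$$E[\varepsilon/Q_i]\le\sup_uE[w(u)/w_{1\vee N(u)}]\le C.$$
So there is a $\delta>0$ with $P(Q_i<\delta\varepsilon)\le1/4$ for all $i$ and $n$. Call $i$ *good* if $X_i\le z_i$ and $Q_i\ge\delta\varepsilon$. Each index is good with probability at least $1/4$. Hence $\sum_{\rm good}\lambda_i\ge\lambda/8$ with probability at least $1/8$. For large $n$, the event
$$\sum_{\rm good}\lambda_i\ge\lambda/8,\qquad\sum_i\pi_i\le100\lambda,\qquad T-\alpha_n\ge-3\tag{3.4}$$
thus has probability at least $1/12$.

Fix $j\ge1$. Good indices have $\pi_i\ge\lambda_i$. On (3.4), the conditional probability that exactly $j$ coordinates move, all of them good, is therefore at least
$$e^{-200\lambda}(\lambda/8-j\max\lambda_i)^j/j!\ \ge\ e^{-200\lambda}(\lambda/9)^j/j!$$
for large $n$.

When this happens, let $j(u)\le j$ be the number of moved coordinates with $X_i\le u<X_i^*$. By (3.1),
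$$T(X^*)-T(X)=\int\sum_{N(u)-j(u)<k\le N(u)}w_k\,du\ \ge\ A^{-1}j^{\eta-1}\int j(u)\,w_{1\vee N(u)}\,du\ \ge\ A^{-1}\delta\varepsilon j^{\eta}.$$
Since $T(X^*)$ has the law of $T$, letting $n\to\infty$ gives
$$1-\Phi(A^{-1}\delta\varepsilon j^\eta-3)\ge\tfrac1{12}e^{-200\lambda}(\lambda/9)^j/j!\qquad\text{for all }j.$$
This is false for large $j$, because $2\eta>1$. Thus $\sum_iP(Y_i>\varepsilon)\to0$. The same argument with the directions reversed, and with $w_{n\wedge(N+1)}$ in place of $w_{1\vee N}$, treats $\sum_iP(Y_i<-\varepsilon)$. $\square$

Theorem 3 is restricted to positive weights, so it does not cover trimmed means. Theorem 1 remains true when a single order statistic carries a large weight, as in Winsorized means, but its bound is then generally not small. We have not tried to evaluate the constants.

The closest precedent for Theorem 3 is Mason and Shorack (1992), who give necessary and sufficient conditions for i.i.d. samples and regularly varying scores. Sufficient conditions for nonnormal limits from heavy-tailed non-i.i.d. arrays are given by Barczyk, Janssen and Pauly (2011).
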